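# A note on the exact uniform error of monotone rearrangements in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neumeyer (2007) proved that the increasing rearrangement of an arbitrary estimator of an increasing function inherits its rate of uniform convergence. We show that for monotone vector fields this property is confined to dimension one. Let $g$ be the gradient of a strongly convex $C^{2,\alpha}$ function on a convex body in $\mathbb R^d$, $d\ge2$, with $C^2$ boundary. Over all estimators with uniform error at most $\varepsilon$, the largest uniform error of Brenier's monotone rearrangement is $(\kappa_g+o(1))\,\varepsilon\log(1/\varepsilon)$, with an explicit constant $\kappa_g>0$. The same lower bound holds for every monotone modification that preserves the distribution of the values, and for the smoothed rearrangement with any bandwidth. If $g$ is $C^2$ and not of the form $\lambda x+b$, the rearranged Nadaraya–Watson estimator loses the logarithm under a suitable Lipschitz design density. For a linear field with flat directions on the ball, the worst-case error is of exact order $\sqrt\varepsilon$.

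MSC 2020: 62G05, 62G20, 49Q22

KEYWORDS: Brenier map, lower bound, monotone rearrangement, uniform convergence

## 1 Introduction

Rearrangement makes an estimator $\hat g$ of an increasing function $g$ monotone by replacing it with the quantile function $\hat g_I$ of $\hat g(U)$, where $U$ is uniform on $[0,1]$. A smoothed form was introduced by Dette, Neumeyer and Pilz (2006). Neumeyer (2007) showed that

$$\|\hat g_I-g\|_\infty\le c\,\|\hat g-g\|_\infty \tag{1.1}$$

whatever the origin of $\hat g$. One can take $c=1$, see Chernozhukov, Fernández-Val and Galichon (2009), so on the line nothing is left to improve.

The construction has a canonical extension to vector fields, due to Brenier (1991), in which increasing functions become gradients of convex functions. It is the basis of the multivariate quantiles of Chernozhukov, Galichon, Hallin and Henry (2017). We ask what becomes of (1.1) for this extension.

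In $L^2$ the corresponding inequality is true when $g$ is a bi-Lipschitz gradient of a convex function, see Manole, Balakrishnan, Niles-Weed and Wasserman (2024). Sharp $L^2$ results without regularity are discussed by Letrouit and Manole (2026). Less is known in the supremum norm. Passing from $L^2$ to $L^\infty$ by monotonicity, as in Bouchitté, Jimenez and Rajesh (2007) and Ghosal and Sen (2022), turns an error $\varepsilon$ into $\varepsilon^{2/(d+2)}$. Caja-Lopez, Delgadino and Kitagawa (2026) prove global Lipschitz bounds, but these require Hölder densities that are close in $L^p$, whereas $\hat g(U)$ need not have a density.

The closest work is that of Goldman, Huesmann and Otto (2021). They linearize the transport between Lebesgue measure and a rough nearby measure in the interior of a ball, which corresponds to $g(x)=x$. Their estimate (1.29) already contains a logarithmic upper bound in that setting.

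This note determines the worst-case error asymptotically, for smooth strongly monotone $g$ on a smooth convex body. The new points are the lower bound, the exact constant, and an upper bound that holds for general such $g$ up to the boundary. The logarithm comes from the linearization of the rearrangement. At the identity this is the Helmholtz projection (Brenier, 1991; see also Loeper, 2005), a singular integral operator. The difficulty is that $\hat g_I$ may be discontinuous, so that the linearization cannot be used at the smallest scales. There we use compactness and a Liouville theorem, a strategy familiar from Avellaneda and Lin (1987).

Section 2 defines the modifications. Section 3 contains the results and an application to kernel regression, and Section 4 contains the proofs.

## 2 Monotone modifications of vector-valued estimators

Let $d\ge2$, let $D\subset\mathbb R^d$ be a compact convex set with nonempty interior and $C^2$ boundary, and let $U$ be uniform on $D$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and $\|\cdot\|_\infty$ for the essential supremum norm on $D$.

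For each bounded random vector $Y$ there is an almost everywhere unique gradient $Q_Y$ of a convex function on $D$ such that $Q_Y(U)$ is distributed as $Y$ (Brenier, 1991). We evaluate $Q_Y$ only at interior points where the convex function is differentiable. Relative to this set $Q_Y$ is continuous, so its values lie in the support of $Y$.

For a bounded measurable $\hat g:D\to\mathbb R^d$ put

$$\hat g_I=Q_{\hat g(U)},\qquad \hat g_{SI}=Q_{\hat g(U)+aV}.$$

Here $a>0$ is a bandwidth, and $V$ is independent of $U$ with a fixed, centered, compactly supported density. For $d=1$ these are the two estimators of Neumeyer (2007), apart from her truncation to $[\hat g(0),\hat g(1)]$.

More generally, we call $T$ a *monotone version* of $\hat g$ if $T(U)$ is distributed as $\hat g(U)$ and $(T(x)-T(x'))\cdot(x-x')\ge0$ for all $x,x'$ in a subset of $D$ of full measure. Such a map is not required to be a gradient.

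The target $g:D\to\mathbb R^d$ is called *regular* if it is continuously differentiable and its Jacobian $A_x$ is symmetric, positive definite at every $x\in D$, and Hölder continuous of some order $\alpha\in(0,1]$. Then $g_I=g$. The quantity of interest is

$$\omega_g(\varepsilon)=\sup\big\{\|\hat g_I-g\|_\infty:\ \|\hat g-g\|_\infty\le\varepsilon\big\}.$$

## 3 Main results and applications

Let $\Theta$ be uniform on the unit sphere. For a positive definite matrix $A$ and a vector $e$ define

$$\kappa(A,e)=\mathbb E\,\big|A^{-1/2}(I-d\,\Theta\Theta^T)A^{1/2}e\big|.$$

For $x\in\partial D$ with outer unit normal $\nu_x$ let $P_x=I-A_x^{-1}\nu_x\nu_x^T/(\nu_x^TA_x^{-1}\nu_x)$, and put

$$\kappa_g=\max\Big\{\max_{x\in D,\,|e|=1}\kappa(A_x,e),\ \max_{x\in\partial D,\,|e|=1}\kappa(A_x,P_xe)\Big\}>0 .$$

**Theorem 3.1** *Let $d\ge2$, let $D$ be as in Section 2 and let $g$ be regular. The following statements hold as $\varepsilon\to0$.*

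**(a)** *There are maps $\hat g=\hat g_\varepsilon$ with finitely many values and $\|\hat g-g\|_\infty\le\varepsilon$ such that*

$$\|T-g\|_\infty\ \ge\ (\kappa_g-o(1))\,\varepsilon\log(1/\varepsilon)$$

*for every monotone version $T$ of $\hat g$, and also for $T=\hat g_{SI}$, uniformly in $a>0$.*

**(b)** *Uniformly over all random vectors $Y$ with $|Y-g(U)|\le\varepsilon$ almost surely,*

$$\|Q_Y-g\|_\infty\ \le\ (\kappa_g+o(1))\,\varepsilon\log(1/\varepsilon).$$

*In particular, $\omega_g(\varepsilon)\sim\kappa_g\,\varepsilon\log(1/\varepsilon)$.*

In the language of optimal transport, the theorem gives the exact local modulus of continuity of the Brenier map, from the distance $W_\infty$ to $L^\infty$, at the law of $g(U)$.

For $g(x)=x$ the constant is

$$\kappa_g=\mathbb E\sqrt{1+d(d-2)\Theta_1^2}.$$

It equals $1$ for $d=2$ and about $1.38$ for $d=3$, and it grows like $\sqrt{2d/\pi}$. For $d=1$ the formula gives $0$, in agreement with (1.1).

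In the plane, $(I-2\Theta\Theta^T)v$ is uniform on the circle of radius $|v|$. Since $|A_x^{1/2}P_xe|\le|A_x^{1/2}e|$, every regular planar field has

$$\kappa_g=\frac1{2\pi}\int_0^{2\pi}\sqrt{\cos^2 s+\chi\sin^2 s}\;ds,$$

where $\chi$ is the largest condition number of the matrices $A_x$.

The loss is caused by preserving the distribution of the values. A gradient of a convex function that is nearest to $\hat g$ in the supremum norm has error at most $2\varepsilon$, by the triangle inequality.

The loss also occurs for ordinary estimators. Consider the regression model

$$Z_i=g(X_i)+\zeta_i,\qquad i=1,\dots,n,$$

where the $X_i$ are iid with density $p$ on $\mathbb R^d$, and the errors $\zeta_i$ are iid, bounded, centered and independent of the design. Let $k$ be a radial, Lipschitz, compactly supported probability density, and let

$$\hat g(x)=\frac{\sum_i k((X_i-x)/h)\,Z_i}{\sum_i k((X_i-x)/h)},\qquad h=\Big(\frac{\log n}{n}\Big)^{1/(d+4)},$$

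be the Nadaraya–Watson estimator, with $0/0=0$.

**Theorem 3.2** *Let $g:\mathbb R^d\to\mathbb R^d$ be twice continuously differentiable. Assume that on $D$ it is regular and not of the form $\lambda x+b$ with $\lambda\in\mathbb R$, $b\in\mathbb R^d$. Then there are a Lipschitz design density $p$, positive on a neighborhood of $D$, and a constant $c>0$ such that*

$$\|\hat g-g\|_\infty=O_P(h^2)\qquad\text{and}\qquad P\big(\|\hat g_I-g\|_\infty\ge c\,h^2\log n\big)\to1 .$$

Finally, (1.1) also covers targets with flat parts. For vector fields a flat direction can cost much more than a logarithm, so positive definiteness cannot be dropped from Theorem 3.1.

**Theorem 3.3** *Let $D$ be the unit ball in $\mathbb R^d$, $d\ge2$, and let $g(x)=(x_1,0,\dots,0)$. Then*

$$\sqrt{\varepsilon/5}\ \le\ \omega_g(\varepsilon)\ \le\ 6\sqrt\varepsilon\qquad\text{for }0<\varepsilon\le1 .$$

## 4 Proofs

Below, $B(z,r)$ is a closed ball. The positive constants $c,C$ and those in $O(\cdot)$ do not depend on the parameters $z,r,e,n$. A regular $g$ satisfies

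$$|g(x)-g(z)|\ge c|x-z|,\qquad |g(x)-g(z)-A_z(x-z)|\le C|x-z|^{1+\alpha}. \tag{4.1}$$

Since $\partial D$ is $C^2$, the set $D$ is a union of closed balls of some radius $r_0>0$. If $H\supset D$ is the supporting half-space at $\bar z\in\partial D$, each $x\in H\setminus D$ therefore lies within $|x-\bar z|^2/(2r_0)$ of $\partial H$. Polar coordinates give

$$\int_{(H\setminus D)\cap B(\bar z,s)}|x-\bar z|^{-d}\,dx\le Cs. \tag{4.2}$$

### 4.1 Proof of Theorem 3.1 (a).

We construct a field $\xi$ that expresses a local average of the error after rearrangement through the error before it. Its properties are collected in two propositions.

Let $\sigma$ be the area of the unit sphere and

$$N_A(x)=\frac{\sqrt{\det A}}{\sigma}\,\frac{x}{(x^TAx)^{d/2}} .$$

This is the Newtonian field after a linear change of variables. Thus $\operatorname{div}N_A=\delta_0$, and $AN_A$ is a gradient. The Jacobian $K_A$ of $N_A$ on $\mathbb R^d\setminus\{0\}$ is even and homogeneous of degree $-d$, and

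$$\int_{s<|x|<t}K_A(x)\,dx=0,\qquad \int_{s<|x|<t}|K_A(x)e|\,dx=\kappa(A,e)\log\frac ts. \tag{4.3}$$

The first identity follows from the divergence theorem and homogeneity. In the second, homogeneity allows us to replace the region by $\{s<|A^{1/2}x|<t\}$, and we then substitute $y=A^{1/2}x$.

Fix a smooth probability density $\rho$ supported in the open unit ball. Given $B(z,r)\subset D$ and a unit vector $e$, put

$$A=A_z,\qquad \rho_{z,r}(x)=r^{-d}\rho\big((x-z)/r\big),\qquad \xi^0=N_A*\partial_e\rho_{z,r}.$$

Then $\operatorname{div}\xi^0=\partial_e\rho_{z,r}$. Outside $B(z,2r)$ we have $\xi^0=(K_Ae)*\rho_{z,r}$. By scaling, for $j=0,1$,

$$|\nabla^j\xi^0(x)|\le C(r+|x-z|)^{-d-j},\qquad |\xi^0(x)-K_A(x-z)e|\le Cr|x-z|^{-d-1}. \tag{4.4}$$

Let $\bar z$ be a boundary point nearest to $z$, and let $t=|z-\bar z|\ge r$ and $\nu=\nu_{\bar z}$. A small constant $t_0>0$ will be fixed below.

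If $t>t_0$, put $H=\mathbb R^d$ and $\xi=\xi^0$. If $t\le t_0$, we use the method of images. Let $H$ be the supporting half-space at $\bar z$ and put

$$R=I-\frac{2A^{-1}\nu\nu^T}{\nu^TA^{-1}\nu},\qquad x^*=\bar z+R(x-\bar z),\qquad \xi(x)=\xi^0(x)+R\,\xi^0(x^*).$$

The map $x\mapsto x^*$ is the orthogonal reflection in $\partial H$ for the scalar product defined by $A$. We have $R^2=I$, $AR=R^TA$ and $\nu^TR=-\nu^T$. Hence in both cases $A\xi=\nabla f$ for a smooth function $f$ on $\mathbb R^d$, and

$$\operatorname{div}\xi=\partial_e\rho_{z,r}\ \text{ in }H,\qquad \xi\cdot\nu=0\ \text{ on }\partial H. \tag{4.5}$$

Define

$$F(y)=f\big(z+A^{-1}(y-g(z))\big),\qquad \tau(x)=z+A^{-1}(g(x)-g(z)),$$

so that $\nabla F(g(x))=\xi(\tau(x))$.

Let $\lambda(x)=|x-z|$ if $t>t_0$, and $\lambda(x)=\min\{|x-z|,|x^*-z|\}$ otherwise. This function is $C$-Lipschitz, and $|\nabla^j\xi|\le C(r+\lambda)^{-d-j}$ by (4.4). On $H$ we have $\lambda(x)\ge c|x-z|$, because $x$ and $z$ lie on the same side of $\partial H$.

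By (4.1), $|\tau(x)-x|\le C|x-z|^{1+\alpha}$. So there is $\delta_1>0$, independent of $t_0$, such that $\lambda\ge c|x-z|$ on the segment $[x,\tau(x)]$ for all $x\in D\cap B(z,\delta_1)$. For the other $x\in D$, the bounds $|\tau(x)-z|\ge c|x-z|$ and $|z^*-z|\le Ct_0$ give $\lambda(\tau(x))\ge c|x-z|-Ct_0$. We fix $t_0$ so small that $\lambda(\tau(x))\ge c|x-z|$ on all of $D$. It follows that, for $x\in D$,

$$|\nabla F(g(x))-\xi(x)|\le C|x-z|^{\alpha-d},\qquad \sup_{|y-g(x)|\le r}|\nabla^2F(y)|\le C(r+|x-z|)^{-d-1}. \tag{4.6}$$

**Proposition 4.1** *Uniformly in $z,r,e$,*

$$\int_D|\xi|=\kappa(A_z,e)\log\frac tr+\kappa(A_{\bar z},P_{\bar z}e)\log\frac1t+O(1)\ \le\ \kappa_g\log\frac1r+C .$$

**Proof of Proposition 4.1.** On $B(z,t)$ the image term, if present, is $O(t^{-d})$. By (4.3) and (4.4) this ball contributes $\kappa(A,e)\log(t/r)+O(1)$. This settles the case $t>t_0$.

Let $t\le t_0$ and let $C_1$ be a large constant. The part of $D\cap B(\bar z,C_1t)$ outside $B(z,t)$ contributes $O(1)$. Differentiating $N_A(Rx)=RN_A(x)$ gives $RK_A(Rx)=K_A(x)R$. With $P=(I+R)/2$, we obtain from (4.4) that

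$$\xi(x)=2K_A(x-\bar z)Pe+O\big(t|x-\bar z|^{-d-1}\big)\qquad\text{for }|x-\bar z|>C_1t .$$

The remainder has a bounded integral over this region. In the integral of the main term, (4.2) lets us replace $D$ by $H\cap B(\bar z,\operatorname{diam}D)$ at a cost $O(1)$. As $K_A$ is even, the result is $\kappa(A,Pe)\log(1/t)+O(1)$. Finally, $\kappa(A,Pe)=\kappa(A_{\bar z},P_{\bar z}e)+O(t^\alpha)$, and $t^\alpha\log(1/t)$ is bounded. □

For bounded random vectors $Y_n$ defined jointly with $U$, write

$$v_n=Q_{Y_n}-g,\qquad \eta_n(x)=\mathbb E[Y_n\mid U=x]-g(x),\qquad \Delta_n=\operatorname{ess\,sup}|Y_n-g(U)| .$$

**Proposition 4.2** *Let $m_n,r_n$ be positive numbers with $r_n\to0$ and $m_n/r_n\to0$. Assume that $\|v_n\|_\infty+\Delta_n=O(m_n)$ and $\|\eta_n\|_\infty=o(m_n)$. Let $\xi_n$ be the field belonging to a ball $B(z_n,r_n)\subset D$ and a unit vector $e_n$. Then*

$$\int\rho_{z_n,r_n}\,e_n\cdot v_n=\int_D\xi_n\cdot\eta_n+o(m_n).$$

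**Proof of Proposition 4.2.** For each smooth $\varphi$ we have $\mathbb E\varphi(Q_{Y_n}(U))=\mathbb E\varphi(Y_n)$. Expanding both sides at $g(U)$ yields

$$\Big|\int_D\nabla\varphi(g)\cdot(v_n-\eta_n)\Big|\le Cm_n^2\int_D\ \sup_{|y-g(x)|\le Cm_n}|\nabla^2\varphi(y)|\,dx. \tag{4.7}$$

*Step 1.* Write $v_n=\nabla w_n$ with $\int_Dw_n=0$. We claim that $w_n/m_n\to0$ uniformly.

These functions are uniformly Lipschitz. Let $W$ be the uniform limit of a subsequence. The gradients converge weakly, so (4.7) gives $\int_D\nabla\varphi(g)\cdot\nabla W=0$ for all smooth $\varphi$. Since $g$ is bi-Lipschitz, mollification extends this to Lipschitz $\varphi$. Taking for $\varphi$ a Lipschitz extension of $W\circ g^{-1}$, we find $\int_DA_x^{-1}\nabla W\cdot\nabla W\,dx=0$. Thus $W=0$.

Extend $w_n$ to $\mathbb R^d$ by composing it with the nearest point projection onto $D$ and multiplying by a fixed smooth cutoff, equal to one on $D$ and supported in a ball $B$. Then $\nabla w_n/m_n$ is bounded and tends to zero weak-$*$ in $L^\infty(B)$.

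*Step 2.* Apply (4.7) to the function $F_n$ belonging to $\xi_n$. By (4.6),

$$\int_D\nabla F_n(g)\cdot v_n=\int_D\xi_n\cdot\eta_n+O(\|\eta_n\|_\infty)+O(m_n^2/r_n),$$

and both remainders are $o(m_n)$. On the other hand, (4.5) and integration by parts give

$$\int_{H_n}\xi_n\cdot\nabla w_n=\int\rho_{z_n,r_n}\,e_n\cdot v_n .$$

It remains to prove that $\int_BG_n\cdot\nabla w_n=o(m_n)$, where $G_n=1_{H_n}\xi_n-1_D\nabla F_n(g)$. By Step 1 it suffices to show that $(G_n)$ is relatively compact in $L^1(B)$.

*Step 3.* Every $x\notin D$ satisfies $|x-\bar z_n|\le2|x-z_n|$. Hence (4.2) and (4.6) give

$$\int_{B(z_n,\delta)}|G_n|\le C\delta^\alpha\qquad\text{for }\delta<t_0 .$$

On $B\setminus B(z_n,\delta)$ we have $|G_n|\le C\delta^{-d}$. So $(G_n)$ is uniformly integrable.

Every subsequence has a further subsequence along which $z_n,\bar z_n,e_n$ converge and the same case of the definition of $\xi_n$ applies. Along it $G_n$ converges almost everywhere, by (4.4) and $r_n\to0$. Vitali's theorem gives convergence in $L^1(B)$. □

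**Proof of Theorem 3.1 (a).** Let $r=\varepsilon\log^2(1/\varepsilon)$. If $\kappa_g=\kappa(A_x,e)$ for some $x\in D$ and $|e|=1$, choose $z\to x$ with $t\ge1/\log(1/r)$. Otherwise $\kappa_g=\kappa(A_x,P_xe)$ for some $x\in\partial D$ and $|e|=1$, and we choose $z=x-r\nu_x$, so that $t=r$. In both cases Proposition 4.1 gives $\int_D|\xi|\sim\kappa_g\log(1/\varepsilon)$.

Define $\hat g$ by rounding the values of $g+(\varepsilon-\varepsilon^2)\xi/|\xi|$, with $0/0=0$, to a grid with rounding error at most $\varepsilon^2$. Then $\hat g$ has finitely many values, $\|\hat g-g\|_\infty\le\varepsilon$, and

$$\int_D\xi\cdot(\hat g-g)\ge(\varepsilon-2\varepsilon^2)\int_D|\xi|=(\kappa_g+o(1))\,\varepsilon\log(1/\varepsilon). \tag{4.8}$$

Suppose that the assertion fails for $\hat g_I$ or $\hat g_{SI}$. Then there are $\kappa'<\kappa_g$, $\varepsilon_n\to0$ and $a_n\ge0$ such that $\|v_n\|_\infty\le\kappa'm_n$, where

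$$Y_n=\hat g_{\varepsilon_n}(U)+a_nV,\qquad m_n=\varepsilon_n\log(1/\varepsilon_n).$$

Comparing the essential suprema of the first coordinates of $Y_n$ and $Q_{Y_n}(U)$ gives

$$a_n\operatorname{ess\,sup}V_1\le\|v_n\|_\infty+\varepsilon_n .$$

Hence $\Delta_n=O(m_n)$. Since $V$ is centered, $\eta_n=\hat g_{\varepsilon_n}-g=o(m_n)$. Proposition 4.2 and (4.8) now give $\|v_n\|_\infty\ge(\kappa_g-o(1))m_n$, a contradiction.

It remains to see that every monotone version $T$ of $\hat g$ equals $\hat g_I$. This is a form of a theorem of Saks and Yu (2005), and we include the argument. Let $y_1,\dots,y_q$ be the values taken with positive probability. Monotonicity provides numbers $b_{ij}=-b_{ji}$ such that $(y_i-y_j)\cdot x\ge b_{ij}$ almost everywhere on $\{T=y_i\}$. The polyhedra

$$\{x:\ (y_i-y_j)\cdot x\ge b_{ij}\ \text{ for all }j\ne i\}$$

overlap only in hyperplanes, so within $D$ they agree with the sets $\{T=y_i\}$ up to null sets. Thus $T$ jumps across each interface by a vector normal to it, and its distributional Jacobian is symmetric. Therefore $T$ is the gradient of a function, which is convex by monotonicity. Uniqueness gives $T=\hat g_I$. □

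### 4.2 Proof of Theorem 3.1 (b).

Proposition 4.2 controls local averages of the error. To control its values we need the Jörgens–Calabi–Pogorelov theorem for generalized solutions (see Figalli, 2017, Chapter 4): *a convex function $u:\mathbb R^d\to\mathbb R$ whose subdifferential satisfies $|\partial u(E)|=|E|$ for all compact sets $E$ is a quadratic polynomial.*

**Proposition 4.3** *Let $H$ be $\mathbb R^d$ or a closed half-space, let $A$ be positive definite, and let $S=\nabla u$ with $u$ convex on the interior of $H$. Assume that $S(s)-As$ is bounded, and that $S$ and $s\mapsto As$ map Lebesgue measure on $H$ to the same measure. Then $S(s)=As+b$ for a vector $b$ with $AH+b=AH$.*

**Proof of Proposition 4.3.** Replacing $u$ by $u(A^{-1/2}\cdot)$ and $H$ by $A^{1/2}H$, we may assume $A=I$.

If $H$ is a half-space, conjugation by a rigid motion makes it $\{s_d\ge0\}$. The function $u$ extends continuously to $H$, and $\partial_du\ge0$ because $S$ takes its values in $H$. So $u(s_1,\dots,s_{d-1},|s_d|)$ is convex and satisfies the assumptions on $\mathbb R^d$. We may thus take $H=\mathbb R^d$.

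The vectors that are subgradients at two different points form a null set, since the Legendre transform of $u$ is not differentiable there. Their preimage under the measure preserving map $S$ is also null. For compact $E$ we conclude that

$$|\partial u(E)|=|S^{-1}(\partial u(E))|=|E| .$$

Hence $u$ is quadratic, and the boundedness of $S(s)-s$ gives $S(s)=s+b$. Comparing the supports of the two image measures gives $AH+b=AH$. □

**Proposition 4.4** *Let $\Delta_n\to0$. Then $M_n=\|v_n\|_\infty\to0$. If in addition $M_n>0$ and $\Delta_n/M_n\to0$, then for every fixed $L>0$*

$$\sup_{|x-x'|\le LM_n}|v_n(x)-v_n(x')|=o(M_n).$$

**Proof of Proposition 4.4.** We use the following observation twice. Let $S$ be continuous and strictly monotone on a closed convex set $H$ with nonempty interior, and let $s\in H$ and $y\in S(H)$. Then

$$(y-S(s'))\cdot(s-s')\ge0\ \text{ for almost all }s'\in H\quad\Longrightarrow\quad y=S(s). \tag{4.9}$$

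Indeed, the inequality extends to all $s'\in H$. If $y=S(s'')$, take $s'=(s+s'')/2$. Strict monotonicity then forces $s''=s$.

The convex potentials of $Q_{Y_n}$ are uniformly Lipschitz. Along a subsequence their gradients therefore converge almost everywhere to the gradient of a convex function. This gradient maps $U$ to the law of $g(U)$, so it equals $g$. Suppose that $x_n\to x$ and $Q_{Y_n}(x_n)\to y$ along a further subsequence. Then $y\in g(D)$, because $Q_{Y_n}(x_n)$ lies within $\Delta_n$ of $g(D)$. Monotonicity and (4.9) give $y=g(x)$. This proves $M_n\to0$.

Now let $|x_n-x_n'|\le LM_n$. It suffices to show that every subsequence has a further subsequence along which $v_n(x_n)-v_n(x_n')=o(M_n)$. On $D_n=(D-x_n)/M_n$ define

$$g_n(s)=\frac{g(x_n+M_ns)-g(x_n)}{M_n},\qquad S_n(s)=g_n(s)+\frac{v_n(x_n+M_ns)}{M_n}.$$

Then $S_n$ is the gradient of a convex function, $|S_n-g_n|\le1$, and $c|s|\le|g_n(s)|\le C|s|$. After passing to a subsequence we have the following limits.

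- $A_{x_n}\to A$, and $g_n(s)-As\to0$ uniformly on bounded sets.
- $D_n$ converges locally in the Hausdorff sense to a set $H$, which is $\mathbb R^d$ or a closed half-space. Here we use the interior balls of radius $r_0$.
- $S_n\to S$ almost everywhere on $H$, where $S$ is the gradient of a convex function and $|S(s)-As|\le1$.

For continuous $\varphi$ with compact support,

$$\int_{D_n}\big(\varphi(S_n)-\varphi(g_n)\big)=\frac{|D|}{M_n^d}\,\mathbb E\Big[\varphi\Big(\frac{Y_n-g(x_n)}{M_n}\Big)-\varphi\Big(\frac{g(U)-g(x_n)}{M_n}\Big)\Big].$$

The two arguments differ by at most $\Delta_n/M_n\to0$, and both terms vanish unless $|U-x_n|\le CM_n$. So the right-hand side tends to zero. By dominated convergence, $\int_H\varphi(S(s))\,ds=\int_H\varphi(As)\,ds$. Proposition 4.3 shows that $S(s)=As+b$ and $S(H)=AH$.

Let $s_n$ be either $0$ or $(x_n'-x_n)/M_n$, and let $(s,y)$ be a limit point of $(s_n,S_n(s_n))$. The point $S_n(s_n)$ lies within $\Delta_n/M_n$ of $g_n(s_n'')$ for some $s_n''\in D_n$, and the $s_n''$ are bounded. Hence $y\in AH=S(H)$. Monotonicity and (4.9) give $y=As+b$. Thus $v_n(x_n)/M_n$ and $v_n(x_n')/M_n$ both converge to $b$. □

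**Proof of Theorem 3.1 (b).** Suppose that $\Delta_n\le\varepsilon_n\to0$ and $M_n\ge\kappa'\varepsilon_n\log(1/\varepsilon_n)$ for some $\kappa'>\kappa_g$. Then $\Delta_n/M_n\to0$. By Proposition 4.4 and a diagonal argument, there are $r_n\to0$ with $M_n/r_n\to0$ and

$$\sup_{|x-x'|\le2r_n}|v_n(x)-v_n(x')|=o(M_n).$$

Choose $x_n$ and unit vectors $e_n$ with $e_n\cdot v_n(x_n)=(1-o(1))M_n$, and choose balls with $x_n\in B(z_n,r_n)\subset D$. Proposition 4.2 with $m_n=M_n$ and Proposition 4.1 give

$$(1-o(1))M_n=\int\rho_{z_n,r_n}\,e_n\cdot v_n\le\varepsilon_n\Big(\kappa_g\log\frac1{r_n}+C\Big)+o(M_n).$$

Since $r_n\ge\varepsilon_n$ for large $n$, this contradicts $\kappa'>\kappa_g$. □

### 4.3 Proof of Theorem 3.2.

If every $A_x$ were a multiple $\lambda(x)I$ of the identity, each $g_i$ would depend on $x_i$ only, and $\lambda(x)=g_1'(x_1)=g_2'(x_2)$ would be constant. So there is an interior point, which we take as the origin, at which $A=A_0$ is not a multiple of $I$.

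Let $e$ be a unit eigenvector for the largest eigenvalue of $A$. For $x\neq0$,

$$\operatorname{div}(AN_A)(x)=\frac{\sqrt{\det A}}{\sigma\,(x^TAx)^{d/2}}\Big(\operatorname{tr}A-d\,\frac{|Ax|^2}{x^TAx}\Big).$$

This function is homogeneous of degree $-d$ and nonzero at $e$. Its derivative in the direction $e$, which is $\psi=\operatorname{div}(AK_Ae)$, is therefore also nonzero at $e$.

Put $q(x)=-|x|^{d+2}\psi(x)$ and $q(0)=0$. Then $q$ is Lipschitz, homogeneous of degree one and smooth away from the origin. Integration by parts gives

$$\int_{s<|x|<t}K_Ae\cdot A\nabla q=\int_{s<|x|<t}|x|^{d+2}\psi^2=\beta\log\frac ts \tag{4.10}$$

with $\beta>0$, the boundary terms cancelling by homogeneity. Let $p$ be a compactly supported Lipschitz density that is proportional to $\exp(q)$ near $D$.

Write $\hat g-g=\hat s/\hat p$, where $\hat p$ is the kernel density estimator and

$$\hat s(x)=\frac1{nh^d}\sum_{i=1}^nk\Big(\frac{X_i-x}{h}\Big)(Z_i-g(x)).$$

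For bounded responses, a bounded design density and a compactly supported Lipschitz kernel, such kernel averages differ from their expectations by $O_P(\sqrt{\log n/(nh^d)})=O_P(h^2)$, uniformly on compact sets (Hansen, 2008). With $\mu=\int u_1^2k(u)\,du$, a Taylor expansion gives, uniformly in $x\in D\setminus\{0\}$,

$$\begin{aligned}\frac{\mathbb E\hat s(x)}{p(x)}&=\int k(u)\,\big(g(x+hu)-g(x)\big)\exp\big(q(x+hu)-q(x)\big)\,du\\&=\mu h^2\Big(\frac12\sum_j\partial_j^2g(x)+A_x\nabla q(x)\Big)+O\big(h^2\min\{1,h/|x|\}\big)+o(h^2).\end{aligned} \tag{4.11}$$

Since $\|\hat p-p\|_\infty=O_P(h)$, it follows that

$$\|\hat g-g\|_\infty=O_P(h^2),\qquad \|\hat g-g-\hat s/p\|_\infty=O_P(h^3).$$

Let $\xi_n$ be the field belonging to $z=0$, $r=h$ and $e$, and let $m_n=h^2\log(1/h)$. The distance $t$ to the boundary is now fixed. By (4.4), $\xi_n$ differs from $1_{\{h<|x|<t\}}K_Ae$ by $O(1)$ in $L^1(D)$.

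We integrate (4.11) against $\xi_n$. By continuity, replacing $\partial_j^2g(x)$ and $A_x$ by their values at the origin costs $o(m_n)$. Then (4.3) and (4.10) give

$$\int_D\xi_n\cdot\mathbb E\hat s/p=(\mu\beta+o(1))\,m_n .$$

Moreover, $\mathbb E|\hat s(x)-\mathbb E\hat s(x)|\le C(nh^d)^{-1/2}=o(h^2)$ and $\int_D|\xi_n|=O(\log(1/h))$. By Fubini's theorem the random part contributes $o_P(m_n)$. Altogether,

$$\frac{\|\hat g-g\|_\infty}{m_n}\to0\qquad\text{and}\qquad\frac1{m_n}\int_D\xi_n\cdot(\hat g-g)\to\mu\beta$$

in probability.

Every subsequence has a further subsequence along which both limits hold almost surely. For each such outcome, Proposition 4.2 applies along any subsequence on which $\|\hat g_I-g\|_\infty/m_n$ is bounded. It shows that the lower limit of this ratio is at least $\mu\beta$. Hence

$$P\big(\|\hat g_I-g\|_\infty\ge\mu\beta m_n/2\big)\to1 ,$$

and $\log(1/h)\sim(\log n)/(d+4)$ completes the proof. □

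### 4.4 Proof of Theorem 3.3.

For the lower bound let

$$\gamma(t)=\Big(t,\ \varepsilon\sin\frac{t}{2\sqrt\varepsilon},\ 0,\dots,0\Big),\qquad \hat g(x)=\gamma(x_1).$$

Then $\|\hat g-g\|_\infty\le\varepsilon$, and the unit tangent $\theta=\gamma'/|\gamma'|$ satisfies $|\theta'|\le1/4$. For $x\in D$ the function $t\mapsto x\cdot\theta(t)-t$ is therefore strictly decreasing, with a unique zero $t(x)\in[-1,1]$. This zero is the unique maximizer in

$$u(x)=\max_{|t|\le1}\Big(x\cdot\gamma(t)-\int_0^ts|\gamma'(s)|\,ds\Big).$$

So $u$ is convex with continuous gradient $\gamma(t(x))$. By rotation invariance,

$$P(t(U)\le s)=P(U\cdot\theta(s)\le s)=P(U_1\le s).$$

Thus $\hat g_I(x)=\gamma(t(x))$. At $x=(-\sqrt\varepsilon,2,0,\dots,0)/\sqrt{4+\varepsilon}$ we have $t(x)=0$, and the error is $\sqrt{\varepsilon/(4+\varepsilon)}\ge\sqrt{\varepsilon/5}$.

For the upper bound let $\|\hat g-g\|_\infty\le\varepsilon$ and write $\hat g_I=(T_1,T')$, with $T_1$ real valued. Then $|T_1|\le1+\varepsilon$ and $|T'|\le\varepsilon$. Monotonicity gives

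$$(T_1(y)-T_1(x))(y_1-x_1)\ge-4\varepsilon .$$

Hence $T_1(y)\ge T_1(x)-2\sqrt\varepsilon$ whenever $y_1\ge x_1+2\sqrt\varepsilon$, and

$$P(U_1\ge x_1+2\sqrt\varepsilon)\le P\big(T_1(U)\ge T_1(x)-2\sqrt\varepsilon\big)\le P\big(U_1\ge T_1(x)-2\sqrt\varepsilon-\varepsilon\big).$$

If $x_1+2\sqrt\varepsilon<1$, this implies $T_1(x)\le x_1+4\sqrt\varepsilon+\varepsilon$. Otherwise the same bound follows from $T_1\le1+\varepsilon$. The bound from below is symmetric, so

$$\|\hat g_I-g\|_\infty\le4\sqrt\varepsilon+2\varepsilon\le6\sqrt\varepsilon .$$

□

## 5 References

M. Avellaneda and F.-H. Lin (1987). *Compactness methods in the theory of homogenization.* Comm. Pure Appl. Math. 40, 803–847.

G. Bouchitté, C. Jimenez and M. Rajesh (2007). *A new $L^\infty$ estimate in optimal mass transport.* Proc. Amer. Math. Soc. 135, 3525–3535.

Y. Brenier (1991). *Polar factorization and monotone rearrangement of vector-valued functions.* Comm. Pure Appl. Math. 44, 375–417.

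F.-U. Caja-Lopez, M. G. Delgadino and J. Kitagawa (2026). *Stability of optimal transport maps and second variation of the 2-Monge–Kantorovich distance.* arXiv:2605.24232.

V. Chernozhukov, I. Fernández-Val and A. Galichon (2009). *Improving point and interval estimators of monotone functions by rearrangement.* Biometrika 96, 559–575.

V. Chernozhukov, A. Galichon, M. Hallin and M. Henry (2017). *Monge–Kantorovich depth, quantiles, ranks and signs.* Ann. Statist. 45, 223–256.

H. Dette, N. Neumeyer and K. F. Pilz (2006). *A simple nonparametric estimator of a strictly monotone regression function.* Bernoulli 12, 469–490.

A. Figalli (2017). *The Monge–Ampère Equation and Its Applications.* European Mathematical Society, Zürich.

P. Ghosal and B. Sen (2022). *Multivariate ranks and quantiles using optimal transport: consistency, rates and nonparametric testing.* Ann. Statist. 50, 1012–1037.

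M. Goldman, M. Huesmann and F. Otto (2021). *Quantitative linearization results for the Monge–Ampère equation.* Comm. Pure Appl. Math. 74, 2493–2560. Equation numbers refer to arXiv:1905.09678.

B. E. Hansen (2008). *Uniform convergence rates for kernel estimation with dependent data.* Econometric Theory 24, 726–748.

C. Letrouit and T. Manole (2026). *Sharp stability of Brenier potentials and its link to Poincaré inequalities.* arXiv:2610.37659.

G. Loeper (2005). *On the regularity of the polar factorization for time dependent maps.* Calc. Var. Partial Differential Equations 22, 343–374.

T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman (2024). *Plugin estimation of smooth optimal transport maps.* Ann. Statist. 52, 966–998.

N. Neumeyer (2007). *A note on uniform consistency of monotone function estimators.* Statist. Probab. Lett. 77, 693–703.

M. Saks and L. Yu (2005). *Weak monotonicity suffices for truthfulness on convex domains.* Proceedings of the 6th ACM Conference on Electronic Commerce, 286–293.
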